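\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Antenna Threshold for Blind Federated Edge Learning over Static Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study blind federated edge learning (FEEL), in which $M$ devices send uncoded gradients to a parameter server (PS) that has $K$ antennas and an estimate of the sum of their Rayleigh channels. The convergence theorem of Amiri \emph{et al.} for this scheme holds for every $K$, provided that the channel of each round is independent of the current updates. We determine how far convergence extends without that independence. For smooth strongly convex losses with condition number $\kappa>1$, one full-gradient step per round, and relative channel estimation error $\nu$, there is an asymptotically sharp threshold at
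\[
K^\star=\frac{(\kappa-1)^2}{4\kappa}\,(1+\nu)\,M .
\]
A constant factor above it, each round is a contraction with probability exponentially close to one in $M$, however the rounds are correlated. A constant factor below it, for large $K$ and a large constant number of subchannels, we construct fixed losses in dimension $O(M)$, with a common minimizer, on which the noiseless scheme fails over most static channels for every positive learning rate schedule. At a constant learning rate it diverges exponentially. We also prove that $\Omega\big((\frac{\kappa-1}{\kappa+1})^2M\big)$ antennas are necessary for any PS, even one that knows every channel, to converge at a dimension-free rate from uncoded gradients over a static channel. This order is attained with full channel knowledge. In both lower bounds the losses are chosen independently of the channel.
\end{abstract}

\section{Introduction}

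Training a model across many wireless devices requires the average of their updates to reach a parameter server (PS) in every round. Over-the-air computation obtains this average from the superposition of the transmitted signals, but usually asks each device to invert its own channel. Blind federated edge learning (FEEL), due to Amiri, Duman, G\"und\"uz, Kulkarni and Poor \cite{Amiri}, removes the need for channel state information (CSI) at the devices. The PS correlates the outputs of its $K$ antennas with an estimate of the sum channel. The result is an unbiased estimate of the average, whose interference has variance of order $1/K$ regardless of the number of devices $M$.

This receiver has since been studied under the name of random orthogonalization \cite{Wei}, and combined with coordinate selection \cite{Elshazly} and digital modulation \cite{Razavikia}. The analyses in \cite{Amiri,Wei,Elshazly} average over the channel of a round with the updates held fixed. This is valid when the channel is redrawn in every round. If the devices do not move, however, the current model was produced by the very channel that carries the next updates. Upper bounds for biased aggregation are available in terms of the size of the aggregation error \cite{Zhu}, but they do not determine when this feedback is stable.

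The reuse of one random matrix is known to be unsafe in other settings. Linear sketches can be broken by an adversary who adapts to earlier answers \cite{Hardt,Cohen}. Gradient descent can overfit a fixed sample in stochastic convex optimization \cite{Amir,Schliserman}. The work closest to ours in technique is \cite{Schliserman}, where the iterate encodes the sample and then moves along one of exponentially many nearly orthogonal directions, following \cite{Feldman}. We borrow both ideas. Those results concern estimation and generalization error, and do not yield a stability threshold at a prescribed condition number.

In this paper, we find the number of antennas at which the independence assumption of \cite{Amiri} can be dropped, for smooth strongly convex losses and one full-gradient step per round. Above a threshold $K^\star$, which is about $\kappa M/4$ for a large condition number $\kappa$ and exact sum CSI, the scheme contracts with high probability under any correlation between rounds (Theorem~\ref{T1}). Our main result is that this threshold is asymptotically exact, including its constant. Below it, one fixed family of losses in dimension linear in $M$ makes the scheme diverge over most static channels, when the receiver noise is absent or small (Theorem~\ref{T2}). On the same losses, without noise, one antenna would suffice if the channel were redrawn. We then show that, while the devices send uncoded gradients over a static channel, no processing at the PS gives dimension-free convergence with $o(M)$ antennas (Theorem~\ref{T3}). We know of no earlier threshold or converse of these kinds for blind FEEL. The lower bounds are worst-case statements with large constants, which we quantify in Remarks~\ref{RemSize} and~\ref{RemTight}.

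\textit{Notations}: We write $[M]=\{1,\dots,M\}$, $\mathbf 1$ for the all-ones vector, and $x^*$ for the entry-wise conjugate. We identify $\C^n$ with $\R^{2n}$ through $\ip{x}{y}=\mathrm{Re}(x^Hy)$. Gradients, symmetry, transposes and eigenvalues refer to this real structure. Norms are Euclidean or operator norms. For a family $(x_m)_{m\in[M]}$, we let $x_\av=\frac1M\sum_m x_m$ and $\rms(x_m)=(\frac1M\sum_m\|x_m\|^2)^{1/2}$.

\section{System Model}

The goal is to minimize $F=\frac1M\sum_{m}F_m$ over $\theta\in\R^d$. There are $s$ subchannels and $N$ symbols per round, with $d=2sN$. As in \cite{Amiri}, two real entries form one complex symbol. Thus $\theta=(\theta_1,\dots,\theta_s)$, where the block $\theta_b\in\C^N$ is carried by subchannel $b$.

In round $t$ the PS broadcasts $\theta(t)$ without error, and device $m$ transmits $-\eta(t)\nabla F_m(\theta(t))$ with a common gain $\alpha>0$. This is the algorithm of \cite{Amiri} with one local step on the full local dataset. On subchannel $b$ the PS receives
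\begin{equation}\label{eq:rx}
Y_b(t)=\alpha H_b(t)\Delta_b(t)+W_b(t)\in\C^{K\times N},
\end{equation}
where row $m$ of $\Delta_b(t)$ is block $b$ of the update of device $m$. The matrix $H_b(t)\in\C^{K\times M}$ has independent and identically distributed (iid) $\mathcal{CN}(0,1)$ entries, and its columns are $h_{m,b}(t)$. The noise entries are iid $\mathcal{CN}(0,\sigma_z^2)$, independent of all channels and channel estimates. The PS holds the estimate
\[
\hat h_b(t)=H_b(t)\mathbf 1+\tilde h_b(t),
\]
where $\tilde h_b(t)\sim\mathcal{CN}(0,\nu M I)$ is independent of $H_b(t)$. In the notation of \cite{Amiri}, $\nu=\tilde\sigma_h^2/(M\sigma_h^2)$.

In general, the pairs $(H_b(t),\hat h_b(t))$ may depend on each other arbitrarily across $b$ and $t$. We call the channel \emph{static} if these pairs are constant in $t$ and independent across $b$.

\section{Blind FEEL as a Weighted Gradient Method}

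The blind PS of \cite{Amiri} adds $\hat h_b^HY_b/(\alpha KM)$ to block $b$ of the model. Define the weights $\omega_{m,b}=\hat h_b^Hh_{m,b}/K$, and let $\Omega_m$ multiply block $b$ by $\omega_{m,b}$. The scheme is then
\begin{equation}\label{eq:it}
\theta(t+1)=\theta(t)-\frac{\eta(t)}{M}\sum_{m=1}^M\Omega_m(t)\nabla F_m(\theta(t))+n(t),
\end{equation}
where $n(t)$ has zero mean given the channels and the past, and
\[
\E\|n(t)\|^2=\frac{(1+\nu)\sigma_z^2d}{2\alpha^2KM}.
\]
Throughout, we let $\varepsilon^2=(1+\nu)M/K$ and $\Lambda=\sqrt{1+\varepsilon^2}$.

\begin{lemma}\label{L1}
The weights of one subchannel in one round have the joint law of
\[
\omega_m=X+\varepsilon\sqrt X\,(Z_m-a_\nu Z_\av),\qquad a_\nu=1-\sqrt{\nu/(1+\nu)},
\]
where $KX\sim\mathrm{Gamma}(K,1)$ and $Z_1,\dots,Z_M\sim\mathcal{CN}(0,1)$ are independent. In this representation,
\begin{equation}\label{eq:mom}
\E|\omega_\av-1|^2=\frac{1+\nu}{K},\qquad
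\E|\omega_m-1-\varepsilon Z_m|^2\le2\Lambda^2\Big(\frac1K+\frac1M\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $M'=(1+\nu)M$ and $X=\|\hat h\|^2/(KM')$. The Gaussian residuals $h_m-\hat h/M'$ are independent of $\hat h$ and across antennas. Their covariance across devices is $I-\mathbf 1\mathbf 1^T/M'$, whose square root is $I-a_\nu\mathbf 1\mathbf 1^T/M$. Multiplying by $\hat h^H/K$ gives the representation. Then \eqref{eq:mom} follows from $\E X=1$, $\E(\sqrt X-1)^2\le\E(X-1)^2=1/K$ and $\E|Z_\av|^2=1/M$.
\end{proof}

Hence the average weight concentrates as soon as $K$ is large, whereas the individual weights concentrate only when $K\gg M$. The threshold arises from this difference.

\section{Convergence Analysis}

\subsection{Preliminaries}

\begin{assumption}\label{A1}
Each $F_m$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$.
\end{assumption}

We define
\[
\kappa=\frac L\mu,\qquad c=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad \rho=\frac rc=\frac{\kappa-1}{\kappa+1}.
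\]
Assumption~\ref{A1} holds if and only if $\theta\mapsto\nabla F_m(\theta)-c\theta$ is $r$-Lipschitz for every $m$. Unlike \cite{Amiri}, we do not assume bounded gradients. Let $\theta^\star$ minimize $F$, and let $\zeta=\rms(\nabla F_m(\theta^\star))$ measure the heterogeneity of the data. The losses have a common minimizer exactly when $\zeta=0$. The threshold is
\[
K^\star=\frac{\rho^2}{1-\rho^2}(1+\nu)M=\frac{(\kappa-1)^2}{4\kappa}(1+\nu)M .
\]
We fix a margin $\delta\in(0,1]$ and set $\lambda=\delta\mu/8$.

For comparison, suppose that the rounds are independent, $\zeta=0$ and $\sigma_z=0$. By Lemma~\ref{L1}, as in \cite{Amiri}, the aggregated gradient is unbiased with variance $\frac{1+\nu}K\rms(\nabla F_m)^2$. With $\eta=\mu/((2+\nu)L^2)$, it follows that for every $K\ge1$,
\begin{equation}\label{eq:iid}
\E\|\theta(t+1)-\theta^\star\|^2\le\Big(1-\frac1{(2+\nu)\kappa^2}\Big)\E\|\theta(t)-\theta^\star\|^2 .
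\end{equation}

\subsection{The Antenna Threshold}

\begin{theorem}\label{T1}
Let $K\ge(1+\delta)K^\star$ and $\eta(t)=\eta\in(0,1/c]$. Under any dependence across rounds and subchannels, there is a channel event $\mathcal E$ of probability at least $1-4sTe^{-c_1M}$, with $c_1=c_1(\kappa,\delta)>0$, such that the following holds for all losses satisfying Assumption~\ref{A1}. On $\mathcal E$, the noiseless part of each of the first $T$ updates \eqref{eq:it} is $(1-\eta\lambda)$-Lipschitz, and
\begin{equation}\label{eq:ub}
\E\big[\|\theta(T)-\theta^\star\|^2\,1_{\mathcal E}\big]\le(1-\eta\lambda)^T\|\theta(0)-\theta^\star\|^2+\frac{1+\nu}K\Big(\frac{\zeta^2}{\lambda^2}+\frac{\sigma_z^2d}{2\alpha^2M\eta\lambda}\Big).
\end{equation}
For a static channel, one event of probability at least $1-4se^{-c_1M}$ serves for all $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppT1}.
\end{proof}

The proof of Theorem~\ref{T1} lets the gradients align with the weights in the worst possible way. One might expect a much smaller $K$ to suffice for losses that are fixed before the channel is drawn. Our main result shows that it does not.

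\begin{theorem}\label{T2}
Fix $0<\mu<L$, $\delta\in(0,1]$, $\nu\ge0$ and $p\in(0,1)$. There are constants $s_0,C_0$ depending only on $(\kappa,\delta)$, and $K_0$ depending only on $(\kappa,\delta,\nu,p)$, with the following property. If
\[
K_0\le K\le K^\star/(1+\delta),\qquad s\ge s_0,\qquad N\ge C_0M,
\]
then there are deterministic losses satisfying Assumption~\ref{A1}, all minimized at $\theta^\star=0$, and a deterministic $\theta(0)$, for which \eqref{eq:it} behaves as follows over a static channel.
\begin{enumerate}
\item[(a)] Let $\sigma_z=0$. With probability at least $1-p$, for every sequence of positive learning rates there is $q_0>0$ such that
\[
\|\theta(t)-\theta^\star\|\ge q_0\prod_{i=2}^{t-1}\big(1+\lambda\eta(i)\big),\qquad\forall t\ge2 .
\]
\item[(b)] Let $\eta(t)=\eta\in(0,1/c]$. For all sufficiently small $\sigma_z/\alpha$, depending on the losses and on $\eta$, with probability at least $1-2p$,
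\[
\liminf_{t\to\infty}\|\theta(t)-\theta^\star\|^{1/t}\ge1+\eta\lambda/2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppT2}.
\end{proof}

\begin{remark}\label{RemSize}
The proof gives $s_0=O((\kappa/\delta)^2)$ and $C_0=O((\kappa/\delta)^4\log(2\kappa/\delta))$, with large absolute constants. The factor $q_0$ depends on the channel and on $\eta(0),\eta(1)$, and may be very small. Theorem~\ref{T2} therefore limits what can be guaranteed under Assumption~\ref{A1}, and does not predict the behavior on a particular dataset.
\end{remark}

\begin{remark}
The contraction in Theorem~\ref{T1} persists with $\tau$ local gradient steps. Let $a=1-\eta c$. These steps map a difference $\Delta$ between two models to $a^\tau\Delta$ plus an error of norm at most $((a+\eta r)^\tau-a^\tau)\|\Delta\|$. By convexity of $x^\tau$, this is at most $\rho(1-a^\tau)\|\Delta\|$. The proof of Lemma~\ref{L2} below then applies with $(1-a^\tau)/c$ in place of $\eta$. We prove sharpness only for $\tau=1$.
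\end{remark}

\begin{remark}
Over a static channel, no PS whose only CSI is $(\hat h_b)$ can remove the term of order $\zeta^2/(\mu^2K)$ in \eqref{eq:ub}. Let $K,M\ge2$ and $F_m=\frac\mu2\|\theta-(\vartheta+g_m)e_1\|^2$, where $e_1$ is the first coordinate vector, $\vartheta\in\C$ is unknown, $\sum_mg_m=0$ and $\mu\rms(g_m)=\zeta$. All observations are functions of the sum channels, of $\vartheta H_1\mathbf 1+H_1g$, and of independent noise. Here $H_1g\sim\mathcal{CN}(0,\|g\|^2I)$ is independent of the sum channels. This Gaussian location problem has minimax risk $\E[\|g\|^2/\|H_1\mathbf 1\|^2]=\zeta^2/(\mu^2(K-1))$, which bounds the error after any number of rounds.
\end{remark}

\subsection{A Lower Bound for Every Server}

We now keep the devices as they are and let the PS be arbitrary. An \emph{informed PS} knows every $H_b$ and observes \eqref{eq:rx} without noise. It chooses $\theta(t)$, $\eta(t)$ and its output $\hat\theta$ by any randomized adaptive rule.

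\begin{theorem}\label{T3}
There is an absolute constant $c_2>0$ such that the following holds whenever $K\le c_2\rho^2M$. There are $\epsilon_\star>0$ and $C_\star$, depending only on $(M,\kappa)$, and for all $s,N$ a random family of losses, independent of the channel, that satisfies Assumption~\ref{A1} and has a common minimizer with $\|\theta^\star\|\le1$. Over a static channel, every informed PS that uses $T$ rounds on this family has
\[
\Pr\big\{\|\hat\theta-\theta^\star\|\le\epsilon_\star\big\}\le2e^{-c_2\rho^2M}+(T+C_\star)e^{-N/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{AppT3}.
\end{proof}

Thus an accuracy that does not depend on the dimension takes exponentially many rounds in $N$. In particular, no PS has a guarantee like \eqref{eq:iid}.

\begin{remark}\label{RemTight}
The order $\rho^2M$ is optimal. Let $\Pi_b$ be the projection onto the range of $H_b^H$. By linear combining, an informed PS can realize the weight vector $M(\Pi_b\mathbf 1)^*/\|\Pi_b\mathbf 1\|^2$, which has average $1$ and mean square $M/\|\Pi_b\mathbf 1\|^2$. Lemma~\ref{L2} gives a contraction when $\|\Pi_b\mathbf 1\|^2>\rho^2M$ for all $b$. The ratio $\|\Pi_b\mathbf 1\|^2/M$ is $\mathrm{Beta}(K,M-K)$ for $K<M$ and equals $1$ otherwise. For fixed $s$ and $M\to\infty$, the condition therefore holds with probability tending to one if $K\ge(1+\delta)\rho^2M$.

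Our $\epsilon_\star$ is doubly exponentially small in $M\log M$. It must be at least exponentially small in $K$, because a PS that uses a new antenna in each round obtains \eqref{eq:iid} for $K$ rounds. We do not close this gap.
\end{remark}

\section{Conclusions}

We have determined when blind FEEL with one full-gradient step per round remains stable without independent fading across rounds. For smooth strongly convex losses in large systems, the answer is $(1+\nu)M(\kappa-1)^2/(4\kappa)$ antennas. Over a static channel, full CSI and arbitrary processing at the PS remove the growth in $\kappa$, but dimension-free convergence from uncoded gradients still needs a number of antennas linear in $M$. The exact threshold with several local steps, and the best accuracy attainable below the bound of Theorem~\ref{T3}, remain open.

\appendices

\section{Proof of Theorem \ref{T1}}\label{AppT1}

For any weights and any vectors $g_m$, the Cauchy--Schwarz inequality in each coordinate gives
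\begin{equation}\label{eq:cs}
\Big\|\frac1M\sum_m\Omega_mg_m\Big\|\le\max_b\rms(\omega_{m,b})\cdot\rms(g_m).
\end{equation}
The next lemma is a small-gain argument of the kind used for gradient methods in \cite{Lessard}.

\begin{lemma}\label{L2}
Suppose that $|\omega_{\av,b}-1|\le\beta$ and $\rms(\omega_{m,b})\le\Lambda_1$ for all $b$, and let $0<\eta\le1/c$. Then $\theta\mapsto\theta-\frac\eta M\sum_m\Omega_m\nabla F_m(\theta)$ is Lipschitz with constant $1-\eta(c-c\beta-r\Lambda_1)$.
\end{lemma}
\begin{proof}
Let $\Delta=\theta-\theta'$. We have $\nabla F_m(\theta)-\nabla F_m(\theta')=c\Delta+g_m$ with $\|g_m\|\le r\|\Delta\|$. Apart from the $g_m$, the map multiplies block $b$ of $\Delta$ by $1-\eta c\,\omega_{\av,b}$, whose modulus is at most $1-\eta c+\eta c\beta$. By \eqref{eq:cs}, the $g_m$ contribute at most $\eta r\Lambda_1\|\Delta\|$.
\end{proof}

The hypothesis on $K$ says that $\varepsilon^2\le\varepsilon_0^2=(1-\rho^2)/((1+\delta)\rho^2)$. With $\Lambda_0^2=1+\varepsilon_0^2$, we have
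\[
\rho^2\Lambda_0^2=1-\frac{\delta(1-\rho^2)}{1+\delta}\le1-\frac{\delta(1-\rho)}2 .
\]
Since $c(1-\rho)=\mu$, this gives $c-r\Lambda_0\ge\delta\mu/4=2\lambda$. Take $\beta=\lambda/L$ and $\Lambda_1=\Lambda_0+\beta$. Then $c-c\beta-r\Lambda_1\ge\lambda$.

In Lemma~\ref{L1}, both $\omega_\av$ and $\rms(\omega_m)$ are continuous functions of $(X,Z_\av,\rms(Z_m))$, uniformly over $\varepsilon\le\varepsilon_0$ and $a_\nu\in[0,1]$. At $(1,0,1)$ they equal $1$ and $\Lambda\le\Lambda_0$. So the hypotheses of Lemma~\ref{L2} hold when these three variables are within some $\beta'(\kappa,\delta)>0$ of $(1,0,1)$. Since $K\ge M(\kappa-1)^2/(4\kappa)$, Chernoff bounds show that this fails with probability at most $5e^{-2c_1M}$ for some $c_1(\kappa,\delta)>0$, and hence at most $4e^{-c_1M}$. A union bound over the $sT$ channel matrices, or the $s$ static ones, defines $\mathcal E$ and proves the Lipschitz claim.

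Let $g(t)=\frac1M\sum_m\Omega_m(t)\nabla F_m(\theta^\star)$. As $\sum_m\nabla F_m(\theta^\star)=0$, Lemma~\ref{L1} gives $\E\|g(t)\|^2=\varepsilon^2\zeta^2/M=(1+\nu)\zeta^2/K$. On $\mathcal E$,
\begin{align*}
\|\theta(t+1)-n(t)-\theta^\star\|^2&\le\big((1-\eta\lambda)\|\theta(t)-\theta^\star\|+\eta\|g(t)\|\big)^2\\
&\le(1-\eta\lambda)\|\theta(t)-\theta^\star\|^2+\frac\eta\lambda\|g(t)\|^2 .
\end{align*}
The event $\mathcal E$ depends only on the channels and their estimates, so the cross term with $n(t)$ has zero expectation on $\mathcal E$. Adding $\E\|n(t)\|^2$ and summing the geometric series yields \eqref{eq:ub}.

\section{Proof of Theorem \ref{T2}}\label{AppT2}

The losses are $\frac c2\|\theta\|^2$ plus three terms. A \emph{recorder} copies the weights into part of the model. A \emph{trigger} reads a quantized version of this copy and pushes the model into a subspace reserved for it. On that subspace, an \emph{amplifier} gives each device a curvature that is unstable under the recorded weights.

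Let
\[
\gamma=\frac\delta{400\kappa},\qquad s_0=\lceil\gamma^{-2}\rceil,\qquad r'=(1-14\gamma)r .
\]
Surplus coordinates enter every loss only through $\frac c2\|\cdot\|^2$ and do not affect the others. We therefore take $s=s_0$ and ignore surplus symbols. We write $\omega_m=(\omega_{m,b})_b\in\C^s$, $\omega^b=(\omega_{m,b})_m\in\C^M$, $D=\diag(\omega_\av)$ and $e=\mathbf 1/\sqrt s\in\C^s$.

\subsection{Labels and Unstable Curvatures}

For $y\in\C^s$, define a real-linear map on $\C^s$ by
\[
S(y)z=\ip ez\,y+\ip yz\,e-\ip ey\,z .
\]
It is symmetric, and real-linear in $y$. Write $y=a_1e+a_2e'$, with $a_1,a_2$ real and $e'\perp e$ a unit vector. On the span of $e,e'$ the map has matrix $\left(\begin{smallmatrix}a_1&a_2\\a_2&-a_1\end{smallmatrix}\right)$, and on the complement it is $-a_1I$. Hence $\|S(y)\|=\|y\|$.

Fix a $\gamma$-net $\mathcal Y$ of the unit sphere of $\C^s$ with $|\mathcal Y|\le(3/\gamma)^{2s}$. For $u=(u_{m,b})\in(\C^M)^s$ with all $u_{\av,b}\ne0$, let
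\[
g_m(u)=\frac1{\Lambda\sqrt s}\Big(\big(u_{m,b}/u_{\av,b}\big)^*\Big)_{b\in[s]} .
\]
The \emph{label} of $u$ is $j=(j_1,\dots,j_M)\in\mathcal Y^M$, where $j_m$ is the point of $\mathcal Y$ nearest to $g_m(u)$. It is defined when all these nearest points are unique. Multiplying the blocks $u^b\in\C^M$ by nonzero complex numbers does not change the label.

For $M\ge2$, the label of $\omega$ is defined almost surely. Indeed, by Lemma~\ref{L1}, $\omega_{\av,b}\neq0$ almost surely, and $\omega_{m,b}-\omega_{\av,b}$ is a nondegenerate Gaussian given $X$ and $Z_\av$. So $g_m(\omega)$ has a density, while ties lie on finitely many hyperplanes.

\begin{lemma}\label{L3}
Let $j$ be the label of $\omega$, and let
\[
A=cD-\frac{r'}M\sum_m\diag(\omega_m)S(j_m).
\]
If $K_0$ is large enough, then with probability at least $1-p/2$ we have $\|D-I\|\le1/4$, and there are a real $\lambda_A\ge\lambda$ and a unit vector $\ell$ with $A^T\ell=-\lambda_A\ell$ and $\ip\ell{De}>0$.
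\end{lemma}
\begin{proof}
See Appendix~\ref{AppL3}.
\end{proof}

\subsection{The Amplifier}

Let $n_0=\lceil5\gamma^{-2}M\ln|\mathcal Y|\rceil$. There are unit vectors $k_j\in\R^{n_0}$, $j\in\mathcal Y^M$, with $|k_j^Tk_{j'}|\le\gamma$ for $j\ne j'$. To see this, take normalized random sign vectors. Each pair fails with probability at most $2e^{-n_0\gamma^2/2}$ by Hoeffding's inequality, and there are fewer than $|\mathcal Y|^{2M}/2$ pairs. Define isometries $\iota_j:\C^s\to(\C^{n_0})^s$ and cones around their ranges by
\[
\iota_jz=(z_bk_j)_{b\in[s]},\qquad\mathcal C_j=\{v:\|v-\iota_j\iota_j^Tv\|\le\gamma\|v\|\}.
\]
Both $\iota_j$ and $\iota_j^T$ commute with multiplying the blocks by complex scalars.

We use the following theorem of Wells \cite{Wells}; see also \cite{Azagra}. Let $\phi$ and $G$ be a real function and a vector field on an arbitrary subset of a Euclidean space, and let $R>0$. They extend to a function on the whole space and its $R$-Lipschitz gradient if and only if, for all $v,v'$ in the subset,
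\begin{equation}\label{eq:wells}
\phi(v')-\phi(v)-\tfrac12\ip{G(v)+G(v')}{v'-v}\le\frac R4\|v-v'\|^2-\frac1{4R}\|G(v)-G(v')\|^2 .
\end{equation}

\begin{lemma}\label{L4}
For each $m$ there is a function $\phi_m$ on $(\C^{n_0})^s$ with $(1-2\gamma)r$-Lipschitz gradient such that, for every label $j$,
\[
\nabla\phi_m(v)=-r'\iota_jS(j_m)\iota_j^Tv,\qquad v\in\mathcal C_j .
\]
\end{lemma}
\begin{proof}
Let $v\in\mathcal C_j$ and $v'\in\mathcal C_{j'}$ with $j\ne j'$. Replacing $v$ and then $v'$ by its projection changes $\ip v{v'}$ by at most $\gamma\|v\|\|v'\|$ each time. Therefore
\begin{equation}\label{eq:cone}
|\ip v{v'}|\le3\gamma\|v\|\|v'\| .
\end{equation}
In particular, the cones meet only at $0$. On their union, let $G$ be the prescribed gradient and $\phi(v)=\frac12\ip{G(v)}v$. Put $R=(1-2\gamma)r$ and $x=r'/R\le1-12\gamma$.

Within one cone, $\phi$ and $G$ come from a quadratic with Hessian norm at most $r'\le R$, so \eqref{eq:wells} holds. For different cones, let $\Sigma=\|v\|^2+\|v'\|^2$. We have $G(v)\in\mathcal C_j$ and $\|G(v)\|\le r'\|v\|$, and likewise for $v'$. By \eqref{eq:cone}, the left side of \eqref{eq:wells} equals
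\[
\tfrac12\big(\ip{G(v')}v-\ip{G(v)}{v'}\big)\le\tfrac{R\Sigma}4\cdot6\gamma ,
\]
and the right side is at least
\[
\tfrac{R\Sigma}4\big(1-3\gamma-x^2(1+3\gamma)\big)\ge\tfrac{R\Sigma}4(1-x-6\gamma)\ge\tfrac{R\Sigma}4\cdot6\gamma .
\]
Wells' theorem gives $\phi_m$.
\end{proof}

\subsection{The Trigger}

\begin{lemma}\label{L5}
There is a deterministic $C^2$ function $\Psi(u,v)$ on $(\C^M)^s\times(\C^{n_0})^s$ with bounded gradient and Hessian norm at most $\gamma r$, whose gradient vanishes whenever some $u^b=0$. With probability at least $1-p/2$ it also has the following property, where $j$ is the label of $\omega$. If every $u^b$ is a nonzero complex multiple of $\omega^b$, then for all $v$,
\[
\nabla_{u^b}\Psi\in\R u^b\quad\forall b,\qquad\nabla_v\Psi=-f\,\iota_je\quad\text{for some }f=f(u,v)>0 .
\]
\end{lemma}
\begin{proof}
Let $[u]$ be the image of $u$ in the compact manifold $(\C\mathbb P^{M-1})^s$. The sets $O_j$ of points with label $j$ are open and disjoint, and their union contains $[\omega]$ almost surely. By inner regularity, there are compact sets $O_j'\subset O_j$ whose union contains $[\omega]$ with probability at least $1-p/2$. Choose smooth functions $\psi_j$, supported in $O_j$ and equal to $1$ near $O_j'$. With $\chi(x)=\exp(-x^2-x^{-2})$, define
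\[
\Psi(u,v)=-\xi\prod_b\chi(\|u^b\|)\sum_j\psi_j([u])\arctan\ip{\iota_je}v ,
\]
and set $\Psi=0$ if some $u^b=0$.

The derivatives of $\psi_j([u])$ grow at most polynomially in the $\|u^b\|^{-1}$. The function $\chi$ and its derivatives decay faster than any power at $0$ and at $\infty$, and $\arctan$ is bounded together with its derivatives. So $\Psi$ is $C^2$, its gradient and Hessian are bounded, and its gradient vanishes where some $u^b=0$. A small enough $\xi>0$ makes the Hessian norm at most $\gamma r$.

If $[u]=[\omega]\in O_j'$, then near $(u,v)$ we have $\Psi=-\xi\prod_b\chi(\|u^b\|)\arctan\ip{\iota_je}v$. Differentiating gives the claim.
\end{proof}

\subsection{The Losses and Part (a)}

Write block $b$ of the model as $(x_b,u^b,v^b)\in\C\times\C^M\times\C^{n_0}$. This takes $1+M+n_0\le C_0M$ symbols. Define
\begin{equation}\label{eq:loss}
F_m(\theta)=\frac c2\|\theta\|^2-\gamma r\sum_b\mathrm{Re}(x_b^*u_{m,b})+\Psi(u,v)+\phi_m(v).
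\end{equation}
The gradients of the last three terms have Lipschitz constants at most $\gamma r$, $\gamma r$ and $(1-2\gamma)r$, so Assumption~\ref{A1} holds. All gradients vanish at $0$, which is therefore the common minimizer. We start from $x=\mathbf 1$, $u=0$, $v=0$.

Fix a channel in the events of Lemmas~\ref{L3} and~\ref{L5}, with label $j$, and let $\sigma_z=0$. We claim that, for all $t$,
\begin{equation}\label{eq:inv}
u^b(t)\in\C\,\omega^b\quad\forall b,\qquad v(t)=\iota_jz(t)\quad\text{for some }z(t)\in\C^s .
\end{equation}
This holds at $t=0$. If it holds at time $t$, then \eqref{eq:it}, \eqref{eq:loss} and Lemmas~\ref{L4} and~\ref{L5} give
\begin{align*}
u^b(t+1)&=u^b(t)-\eta(t)\,\omega_{\av,b}\big(cu^b(t)+\nabla_{u^b}\Psi\big)+\frac{\eta(t)\gamma r\,x_b(t)}M\,\omega^b,\\
v(t+1)&=\iota_j\big(z(t)-\eta(t)Az(t)+\eta(t)f(t)De\big).
\end{align*}
Here $f(t)>0$ if all $u^b(t)\ne0$, and $f(t)=0$ otherwise. Since $\nabla_{u^b}\Psi\in\R u^b(t)$, this proves \eqref{eq:inv}.

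Let $q(t)=\ip\ell{z(t)}$. By Lemma~\ref{L3},
\[
q(t+1)=(1+\eta(t)\lambda_A)q(t)+\eta(t)f(t)\ip\ell{De}.
\]
We have $q(0)=q(1)=0$. Also $u^b(1)=\eta(0)\gamma r\,\omega^b/M\ne0$, so $f(1)>0$ and $q(2)>0$. From then on, $q(t+1)\ge(1+\lambda\eta(t))q(t)$. As $\|\theta(t)\|\ge q(t)$, part (a) holds with $q_0=q(2)$.

\subsection{Part (b)}

Keep the same channel and write $n(t)=(\sigma_z/\alpha)n_1(t)$, where the law of $n_1$ does not depend on $\sigma_z/\alpha$. Almost surely $\sup_t\|n_1(t)\|/(t+1)<\infty$. Fix such a realization, and take $\sigma_z/\alpha$ small enough that $\|n(t)\|\le t+1$ for all $t$.

Now put $z=\iota_j^Tv$, $v^\perp=v-\iota_jz$ and $q=\ip\ell z$. The gradient of $\Psi$ is bounded, and $|1-\eta c\,\omega_{\av,b}|\le1$. Hence there is $C>0$, independent of $t$ and $\sigma_z/\alpha$, such that whenever $v(t)\in\mathcal C_j$,
\[
q(t+1)\ge(1+\eta\lambda_A)q(t)-C(t+1),\qquad\|v^\perp(t+1)\|\le\|v^\perp(t)\|+C(t+1).
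\]
Consider the conditions
\begin{equation}\label{eq:esc}
\|v^\perp(t)\|\le\gamma q(t),\qquad C(t+1)\le\tfrac12\gamma\eta\lambda\,q(t).
\end{equation}
They imply $v(t)\in\mathcal C_j$, and then
\[
q(t+1)\ge(1+\eta\lambda/2)q(t),\qquad\|v^\perp(t+1)\|\le\gamma(1+\eta\lambda/2)q(t).
\]
So for $t\ge2/(\eta\lambda)$, the conditions \eqref{eq:esc} pass from $t$ to $t+1$.

In the noiseless run, $v^\perp=0$ and $q$ grows exponentially, so \eqref{eq:esc} holds strictly at some $t_0\ge2/(\eta\lambda)$. By continuity it holds at $t_0$ for all small enough $\sigma_z/\alpha$, and the claimed growth follows. By Fatou's lemma, the probability of this growth has lower limit at least $1-p$ as $\sigma_z/\alpha\to0$. This completes the proof of Theorem~\ref{T2}.

\section{Proof of Lemma \ref{L3}}\label{AppL3}

Since $K\le K^\star$, letting $K\to\infty$ forces $M\to\infty$, while $s$ stays fixed. Below, $o(1)$ denotes a quantity that tends to zero in probability as $K\to\infty$, uniformly over the admissible $M$.

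Apply Lemma~\ref{L1} on each subchannel, so that now $Z_m\in\C^s$. Set
\[
w_m=(\mathbf 1+\varepsilon Z_m)/\Lambda,\qquad y_m=w_m^*/\sqrt s .
\]
The entries $w_{m,b}$ are iid, with $\E|w_{m,b}|^2=1$ and $\mathrm{Var}|w_{m,b}|^2=1-\Lambda^{-4}\le1$. All their moments are bounded uniformly in $\varepsilon$, so the laws of large numbers used below are uniform by Chebyshev's inequality. By \eqref{eq:mom},
\[
\|D-I\|=o(1),\qquad\rms(\omega_m/\Lambda-w_m)=o(1),
\]
and consequently $\rms(g_m(\omega)-y_m)=o(1)$.

The definition of the label gives
\[
\|j_m-y_m\|\le2\|g_m(\omega)-y_m\|+\big|\|y_m\|-1\big|+\gamma .
\]
Also $\E(\|y_m\|-1)^2\le\E(\|y_m\|^2-1)^2\le1/s\le\gamma^2$. Thus $\rms(j_m-y_m)\le2\gamma+o(1)$. Let $\Phi=\frac1{M\Lambda}\sum_m\diag(\omega_m)S(j_m)$. From \eqref{eq:cs} and $\|S(y)\|=\|y\|$, it follows that
\[
\Big\|\Phi-\frac1M\sum_m\diag(w_m)S(y_m)\Big\|\le2\gamma+o(1).
\]
The last average is within $o(1)$ of its mean, which we now compute. For a scalar $Z\sim\mathcal{CN}(0,1)$ and $a\in\C$, we have $\E[\mathrm{Re}(Za)Z]=a^*/2$. The three terms of $S$ therefore give
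\begin{align*}
\E[\ip ez\diag(w_m)y_m]&=\ip ez\,e,\\
\E[\ip{y_m}z\diag(w_m)e]&=\Lambda^{-2}\ip ez\,e+\tfrac{1-\Lambda^{-2}}{2s}z^*,\\
\E[\ip e{y_m}\diag(w_m)z]&=\Lambda^{-2}z+\tfrac{1-\Lambda^{-2}}{2s}z .
\end{align*}
Define $\Phi_0z=(1+\Lambda^{-2})\ip ez\,e-\Lambda^{-2}z$, which has norm $1$. Since $1/s\le\gamma$, we obtain $\|\Phi-\Phi_0\|\le3\gamma+o(1)$.

The map $A_0=(c/\Lambda)I-r\Phi_0$ is symmetric. It is positive definite on $e^\perp$, and $A_0e=-\lambda_0e$ with $\lambda_0=r-c/\Lambda$. The hypothesis $K\le K^\star/(1+\delta)$ gives
\[
\rho^2\Lambda^2\ge1+\delta(1-\rho^2)\ge1+\delta/\kappa,
\]
so $\rho\Lambda\ge1+\delta/(3\kappa)$. It follows that
\[
\lambda_0=r\Big(1-\frac1{\rho\Lambda}\Big)\ge\frac{r\delta}{4\kappa}=100\gamma r,\qquad\Lambda\lambda_0=c(\rho\Lambda-1)\ge\frac{\delta\mu}6 .
\]
Since $A/\Lambda=(c/\Lambda)D-r'\Phi$ and $c/\Lambda\le r$, we have $\|A/\Lambda-A_0\|\le(17\gamma+o(1))r$. For large $K_0$, with probability at least $1-p/2$, we therefore have $\|D-I\|\le1/4$ and $A/\Lambda=A_0+E$ with $\|E\|\le\lambda_0/5$.

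By the Bauer--Fike theorem, for $0\le x\le1$ every eigenvalue of $A_0+xE$ is within $\lambda_0/5$ of the spectrum of $A_0$. By continuity in $x$, exactly one eigenvalue of $A_0+E$ lies within $\lambda_0/5$ of $-\lambda_0$. It is real, because nonreal eigenvalues come in conjugate pairs. Call it $-\lambda_1$. Then
\[
\lambda_A=\Lambda\lambda_1\ge\tfrac45\cdot\tfrac{\delta\mu}6\ge\lambda .
\]
A unit left eigenvector $\ell$ satisfies $(A_0+\lambda_1I)\ell=-E^T\ell$. Its component in $e^\perp$ thus has norm at most $\|E\|/\lambda_1\le1/4$. We choose its sign so that $\ip\ell e\ge3/4$. Then $\ip\ell{De}\ge1/2$, which completes the proof of Lemma~\ref{L3}.

\section{Proof of Theorem \ref{T3}}\label{AppT3}

We hide the minimizer in a sequence of nested balls, in the spirit of classical oracle lower bounds \cite{Nemirovski}. Each level gives the devices different curvatures. For most channels, some level has curvatures that nearly cancel at every antenna, and the PS cannot locate the next ball.

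Only $x=\mathrm{Re}\,\theta_1\in\R^N$ is used, and all other coordinates enter through $\frac c2\|\cdot\|^2$. We write $f_m(x)$ for the remaining part of the loss and $\mathbb B(o,R)$ for a closed ball. Let $G\in\R^{2K\times M}$ stack the real and imaginary parts of $\sqrt2H_1$, so that its entries are iid $\mathcal N(0,1)$. Let the rows of $U$ be an orthonormal basis of its row space. Apart from known terms, a round reveals only the vectors $\sum_mU_{km}\nabla f_m(x)$.

\subsection{The Losses}

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $\beta\in\R$ and $w\in\R^N$, define
\[
Q_{\beta,w}(x)=\chi_0(\|x\|)\big(\tfrac\beta2\|x\|^2-\ip wx\big).
\]
This function is linear in $(\beta,w)$. Its Hessian norm is at most $C_1(|\beta|+\|w\|)$ for an absolute constant $C_1\ge1$. Set
\[
\rho_0=\frac\rho{10C_1},\qquad\sigma=\frac{\rho_0}{10},\qquad c_2=\frac1{12800\,C_1^2},
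\]
so that $c_2\rho^2=\rho_0^2/128$.

One level is specified by $\beta\in[-\rho_0,\rho_0]^M$ and by vectors $a,g_1,\dots,g_M\in\R^N$ with
\begin{equation}\label{eq:reg}
\|a\|\le2\rho_0,\qquad\|g_m\|\le2\rho_0\sigma .
\end{equation}
With $w_m=(1+\beta_m)a+g_m$, let
\begin{equation}\label{eq:level}
P_m(x)=Q_{\beta_m,w_m}(x)-\sigma^2Q_{\beta_m,g_m/\sigma}\Big(\frac{x-a}\sigma\Big).
\end{equation}
This function is supported in $\mathbb B(0,1)$, and its second term is supported in $\mathbb B(a,\sigma)\subset\mathbb B(0,\frac12)$. Since $\|w_m\|\le5\rho_0$, its Hessian norm is at most $9C_1\rho_0\le\rho$. On $\mathbb B(a,\sigma/2)$ both cutoffs equal $1$, and expanding gives
\begin{equation}\label{eq:shift}
\tfrac12\|x\|^2+P_m(x)=\tfrac12\|x-a\|^2+\text{constant}.
\end{equation}

Let $\beta^1,\dots,\beta^J$ be a Euclidean $\sigma$-net of $[-\rho_0,\rho_0]^M$ inside this cube. For each level $i\in[J]$, draw independently
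\[
a^i\sim\mathcal N(0,\rho_0^2I/N),\qquad g^i_m\sim\mathcal N(0,\rho_0^2\sigma^2I/N).
\]
Call the draw \emph{regular} if \eqref{eq:reg} holds at every level. This fails with probability at most $J(M+1)e^{-N/2}$, and in that case we take $f_m=\frac c2\|x\|^2$. Put $R_i=(\sigma/2)^{i-1}$, $o_1=0$ and $o_{i+1}=o_i+R_ia^i$. For a regular draw, define
\[
f_m(x)=c\Big(\tfrac12\|x\|^2+\sum_{i=1}^JR_i^2P^i_m\Big(\frac{x-o_i}{R_i}\Big)\Big).
\]
By \eqref{eq:shift} and induction, the quadratic and the first $i$ levels sum to $\frac12\|x-o_{i+1}\|^2$ plus a constant on $\mathbb B(o_{i+1},R_{i+1})$. This ball contains the supports of all later levels. So at every point the Hessian of $f_m$ is within $c\rho=r$ of $cI$, and Assumption~\ref{A1} holds. The common minimizer is $o_{J+1}\in\mathbb B(0,1)$.

\subsection{A Level That Cancels}

We claim that, with probability at least $1-2e^{-c_2\rho^2M}$, some $\beta\in[-\rho_0,\rho_0]^M$ satisfies $G(\mathbf 1+\beta)=0$. By convex separation, it suffices that
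\begin{equation}\label{eq:sep}
\|G\mathbf 1\|\le\rho_0\min_{\|y\|=1}\|G^Ty\|_1 .
\end{equation}
The hypothesis on $K$ gives $\E\|G\mathbf 1\|\le\sqrt{2KM}\le\rho_0M/8$. Symmetrization and the contraction principle \cite{Boucheron} give
\[
\E\min_{\|y\|=1}\|G^Ty\|_1\ge\sqrt{2/\pi}\,M-2\sqrt{2KM}\ge M/2 .
\]
Both random variables are $\sqrt M$-Lipschitz functions of the entries of $G$. By Gaussian concentration, each deviates from its mean by $\rho_0M/8$ in the unfavorable direction with probability at most $e^{-\rho_0^2M/128}$. Otherwise, the first is at most $\rho_0M/4$ and the second is at least $M/4$, which gives \eqref{eq:sep}.

Fix such a channel. By the net property there is a level $i$, determined by the channel alone, for which $h=U(\mathbf 1+\beta^i)$ has norm at most $\sigma$.

\subsection{The PS Does Not Pass This Level}

Condition on the random seed of the PS, on all levels before $i$, and on the vectors
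\[
\sum_mU_{km}w^i_m=h_ka^i+\sum_mU_{km}g^i_m,\qquad k\in[2K].
\]
The rows of $U$ are orthonormal, so the last sums are iid $\mathcal N(0,\rho_0^2\sigma^2I/N)$ and independent of $a^i$. Conditionally, $a^i$ is therefore an isotropic Gaussian vector with variance per coordinate
\[
\frac{\rho_0^2/N}{1+\|h\|^2/\sigma^2}\ge\frac{\rho_0^2}{2N}.
\]
Among balls of a given radius, the one centered at the mean has the largest probability. A Chernoff bound then shows that any fixed ball of radius $2\sigma=\rho_0/5$ contains $a^i$ with conditional probability at most
\begin{equation}\label{eq:ball}
\Pr\{\chi^2_N\le0.08N\}\le(0.08\,e^{0.92})^{N/2}\le e^{-N/2}.
\end{equation}

Simulate the PS on the losses obtained by deleting the second term of \eqref{eq:level} at level $i$, together with all later levels. Because $Q_{\beta,w}$ is linear in $(\beta,w)$, the simulated observations are determined by the conditioning. So are the $T$ simulated models, the simulated output, and $o_i$. By \eqref{eq:ball}, except with probability $(T+1)e^{-N/2}$, the $x$-parts of these $T+1$ points all lie outside $\mathbb B(o_{i+1},2\sigma R_i)$.

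For a regular draw, the deleted terms vanish outside $\mathbb B(o_{i+1},\sigma R_i)$. By induction on the rounds, the true run then coincides with the simulation. The minimizer lies in $\mathbb B(o_{i+1},\sigma R_i/2)$, so $\|\hat\theta-\theta^\star\|>\sigma R_i\ge\sigma R_J$. Adding the three failure probabilities proves Theorem~\ref{T3} with $\epsilon_\star=\sigma R_J$ and $C_\star=1+J(M+1)$.

\end{document}
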